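# Fundamental Limits of Transfer Learning for High-Dimensional Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that has seen many related tasks meets a new one. What should it carry over, and how much can it gain? We answer both questions for perceptrons whose teachers are drawn from an unknown Gaussian law. First, whatever structure this law is known to have, it is enough to transfer one vector and one weighting matrix. Given a number of extra source tasks that does not grow with the dimension, the convex soft transfer formulation comes within any fixed tolerance of every transfer method. Second, we determine the exact minimax error when the number of tasks is proportional to the dimension and the task covariance has unknown orientation. The covariance cannot in general be estimated consistently in this regime, yet the optimal weighting matrix has an explicit spectrum and is computable in polynomial time. The formula identifies exactly when transfer helps. It also shows that the sample complexity of the target task jumps at a critical number of source tasks.

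## I. Introduction

Transfer learning uses data from *source* tasks to reduce the error on a *target* task. Dhifallah and Lu [1] computed this error for two procedures applied to a pair of perceptrons. Hard transfer freezes some weights at their source values. Soft transfer penalizes a weighted distance to the source weights. They found that hard transfer passes from harmful to helpful at a critical task similarity, and they raised the possibility of designing the best weighting matrix.

An analysis of particular procedures cannot tell us what a better procedure would extract from the same data. This paper studies the optimum over all procedures. We allow many source tasks, so that the weighting matrix can itself be learned.

### A. Models and Learning Formulations

The source tasks are indexed by $j=1,\dots,T$ and the target by $j=0$. Given an unknown *environment* $(\bar\xi,\Sigma)$, the teacher vectors are independent, with

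$$\xi_j\sim\mathcal N(\bar\xi,\Sigma/p),\qquad \|\bar\xi\|^2=\rho,\qquad \tfrac1p\operatorname{tr}\Sigma=1-\rho .$$

Teachers thus have norm close to $1$ and pairwise similarity close to $\rho$. The case $T=1$, $\Sigma=(1-\rho)I$ is asymptotically the teacher model of [1]. A singular $\Sigma$ describes tasks that share a linear representation.

Each source task has $n_s$ examples, with features $a_{j,i}\in\mathbb R^p$ and conditionally independent labels

$$y_{j,i}\sim P_s\big(\cdot\mid a_{j,i}^\top\xi_j/\|\xi_j\|\big).$$

We write $D_T$ for all the source data. The target has $n_t$ examples, labeled through a possibly different channel $P_t$.

A *transfer method* is any measurable function $\widehat w$ of the source and target data. Its *risk* is $\mathbb E\|\widehat w-\xi_0\|^2$. Estimates are projected onto the unit ball before they are scored, which changes the optimal risk by $o(1)$. Classification error is treated in Corollary 1.

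The soft transfer formulation, with center $b$, weighting matrix $S^{-1/2}$ and convex loss $\ell$, is

$$\widehat w=\arg\min_w\ \frac1p\sum_{i=1}^{n_t}\ell(y_{0,i};a_{0,i}^\top w)+\frac12(w-b)^\top S^{-1}(w-b).\tag{1}$$

If $S$ is singular, $w-b$ is confined to its range. This is hard transfer in the remaining directions.

### B. Main Contributions

*1) What to Transfer.* Theorem 1 allows any prior on the environment, such as a sparse, low-rank or discrete one, and any number of source tasks. Given the source data, the target teacher follows a mixture of Gaussians whose covariances may be far apart. We prove that for most values of $T$ this mixture is close to a single Gaussian, with a dimension-free bound. As a result, (1) is optimal among all transfer methods, up to a bounded number of extra tasks.

*2) Precise Asymptotic Analysis.* Theorem 2 gives the exact minimax risk when $T$, $n_s$ and $n_t$ are proportional to $p$ and the orientation of $\Sigma$ is unknown. It holds for every spectrum and for log-concave label channels. A polynomial-time choice of $(b,S)$ attains it.

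*3) Phase Transitions.* Optimal transfer is strictly beneficial unless the teachers are centered and asymptotically isotropic. In particular, it can help when the tasks are pairwise orthogonal (Proposition 1). For a shared subspace of dimension $\kappa p$, the number of target examples needed to learn the teacher drops from $p$ to $\kappa p$ at an explicit number of source tasks (Proposition 2).

### C. Related Work

Learning from an environment of tasks was formalized in [2]. For shared linear representations, rates are known up to constants or logarithms [3]–[5]. Exact errors are known for specific estimators [1], [6], [7]. In linear regression, optimal weighted penalties have been studied when the task covariance is known or accurately estimated [8]–[10]. To our knowledge, neither the optimal form of transfer nor the optimal risk was known when the covariance cannot be learned consistently.

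The Bayes error of a single perceptron with independent weights was established in [11]. Message passing with spectral denoisers was developed for matrices of extensive rank in [12], [13], where recovery at the degrees-of-freedom count is predicted. The corresponding Bayes error was proved in [14]. These works concern measurements that mix the whole matrix, whereas each of our examples involves one column. They do not treat a new task. The denoiser we use and its error formula appear in [15], [16], and the covariance shrinker is that of Ledoit and Péché [17].

Our proofs borrow the Stein kernel transport bound [18], a telescoping argument in the style of the pinning lemma [19], and Gibbs aggregation [20]. They also use generalized message passing [21], Gaussian conditioning [22], the area argument for optimality [23], and the optimal losses of [24], [25].

### D. Organization

Section II lists the assumptions. Section III states the optimality of soft transfer. Section IV gives the exact risk and the phase transition. Section V contains the proofs, except for one that is deferred to the Appendix. Section VI concludes.

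## II. Technical Assumptions

**Assumption 1 (Gaussian Feature Vectors).** The features are independent $\mathcal N(0,I_p)$ vectors, independent of the environment and the teachers.

**Assumption 2 (High-dimensional Asymptotic).** We have $n_s=\lceil\alpha_sp\rceil$, $n_t=\lceil\alpha_tp\rceil$ and $0\preceq\Sigma\preceq LI$. The constants $\alpha_s,\alpha_t,L>0$ and $\rho\in[0,1)$ are fixed.

**Assumption 3 (Label Channels).** Each channel has a density $P(y|z)$, with respect to some $\sigma$-finite measure, that is log-concave in $z$. For $Z\sim\mathcal N(0,1)$ and $Y\sim P(\cdot|Z)$, the mutual information satisfies $0<I(Z;Y)<\infty$.

This covers sign, probit and logistic labels, and linear or ReLU regression with Gaussian noise in the pre-activation.

Let $\beta$ be a standard Brownian motion, $Z=\beta(1)$, $Y\sim P(\cdot|Z)$ and $\omega_e=\beta(1-e)$. For $0<e\le1$, define

$$g_e(y,\omega)=\partial_\omega\log\mathbb E\,P(y\mid\omega+\sqrt e\,Z),\qquad J(e)=\mathbb E\,g_e(Y,\omega_e)^2 .$$

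We write $J_s,J_t$ for the two channels. For a compactly supported law $\nu$ on $[0,\infty)$ with mean in $(0,1]$, let $\mathsf e(\nu)$ be the unique positive solution of

$$e=\int\frac{\sigma}{1+\alpha_tJ_t(e)\,\sigma}\,\nu(d\sigma).\tag{2}$$

For $0<\delta<e$, define the loss $\ell_{e,\delta}$ from the target channel by

$$\ell'_{e,\delta}\big(y;\ \omega+(e-\delta)g_e(y,\omega)\big)=-g_e(y,\omega).\tag{3}$$

Lemma 1 shows that these definitions make sense and that $0\le\ell''_{e,\delta}\le1/\delta$. For linear regression, (3) is a squared loss.

## III. Optimality of the Soft Transfer Formulation

Let the environment have an arbitrary prior. Denote by $\mathcal R_T$ the least risk of any transfer method with $T$ source tasks. Put

$$b_T=\mathbb E[\bar\xi\mid D_T],\qquad S_T=\mathbb E[\Sigma\mid D_T],\qquad \mathcal G_T=\mathbb E\,\mathcal W_2^2\big(\operatorname{Law}(\xi_0\mid D_T),\ \mathcal N(b_T,S_T/p)\big),$$

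where $\mathcal W_2$ is the quadratic Wasserstein distance.

**Theorem 1 (What to Transfer).** *Suppose that Assumptions 1–3 hold.*

*(a) There is a constant $C$, depending only on $L$, $\alpha_s$ and $P_s$, such that for every prior, every $T\ge0$ and all $1\le k\le p$,*

$$\frac1k\sum_{T'=T+1}^{T+k}\mathcal G_{T'}\le Ck^{-1/7}.$$

*(b) For every $\varepsilon>0$ there exist $k$, $p_0$ and $\delta$ with the following property. For all $p\ge p_0$, every prior and every $T$, there is $T'\le T+k$ such that (1), with $b=b_{T'}$ and $S=S_{T'}$, has risk at most $\mathcal R_T+\varepsilon$. The loss is $\ell_{e,\delta}$, where $e$ solves (2) for the spectral law of $S_{T'}$.*

**Remark 1.** The theorem does not require $S_T$ to be close to $\Sigma$. The averaging in (a) cannot simply be dropped. For example, let $\rho=0$, $T=0$, and let $\Sigma$ be a multiple of a random coordinate projection. The teacher is then sparse and far from Gaussian.

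## IV. Sharp Asymptotic Analysis of Optimal Transfer

### A. Asymptotic Predictions

**Assumption 4 (Many Tasks).** We have $T/p\to\tau\in(0,\infty)\setminus\{1\}$. The environment is deterministic, and the spectral law of $\Sigma$ converges weakly to $\nu$.

In the *rotated model*, $\Sigma$ is replaced by $O\Sigma O^\top$ with $O$ Haar orthogonal. The learner then knows $\bar\xi$ and the eigenvalues of $\Sigma$, but not $O$.

For $\gamma>0$ and $z\in\mathbb C^+$, let $v_\gamma(z)\in\mathbb C^+$ solve the Marchenko–Pastur equation

$$z=-\frac1v+\frac1\tau\int\frac{1+\gamma\sigma}{1+(1+\gamma\sigma)v}\,\nu(d\sigma).\tag{4}$$

Let $F_\gamma$ be the law with density $\frac\tau\pi\operatorname{Im}v_\gamma(\lambda)$ on $\lambda>0$ and an atom of mass $(1-\tau)_+$ at zero. On its support, define $h_\gamma$ by

$$1+\gamma h_\gamma(\lambda)=\frac1{\lambda|v_\gamma(\lambda)|^2}\quad(\lambda>0),\qquad 1+\gamma h_\gamma(0)=\frac{\tau}{(1-\tau)v_\gamma(0)} .$$

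Let $\widehat\nu_\gamma$ be the law of $h_\gamma(\lambda)$ for $\lambda\sim F_\gamma$. The source data enter the answer through one number $\gamma_s$, defined by

$$\gamma_s=\alpha_sJ_s\big(m_s(\gamma_s)\big),\qquad m_s(\gamma)=\int\frac{\sigma}{1+\gamma\sigma}\,\widehat\nu_\gamma(d\sigma).\tag{5}$$

**Theorem 2 (Exact Limit of Transfer).** *Suppose that Assumptions 1–4 hold. Then (5) has a unique solution. Set*

$$e^\star=\mathsf e(\widehat\nu_{\gamma_s}).$$

*(a) For every $\varepsilon>0$ there are a convex loss and a polynomial-time map $D_T\mapsto(b,S)$ for which (1) has risk at most $e^\star+\varepsilon+o(1)$. They work for every sequence of environments with limiting spectrum $\nu$.*

*(b) In the rotated model, $\mathcal R_T\to e^\star$. Hence $e^\star$ is the asymptotic minimax risk over orientations of $\Sigma$.*

*(c) In the rotated model, $\mathcal G_T\to0$, and the spectral law of $S_T$ converges in probability to $\widehat\nu_{\gamma_s}$.*

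Evaluations of scalar functions count as unit operations. The map in (a) makes a bounded number of passes over the data, with one singular value decomposition per pass. The law $\nu$ can be estimated from $D_T$ (Remark 2).

**Corollary 1.** *If the target labels are signs, then (a) and (b) also hold for the probability of misclassifying a new example, with $e^\star$ replaced by $\frac1\pi\arccos\sqrt{1-e^\star}$. The lower bound applies to all classifiers, linear or not.*

### B. Phase Transitions

By Lemma 6 below, the best risk without source data, for a uniformly oriented teacher, is $\mathsf e(\delta_1)$. Transferring only the center achieves $\mathsf e(\delta_{1-\rho})$. Here $\delta_x$ is the point mass at $x$.

**Proposition 1 (When Transfer Helps).** *In the setting of Theorem 2,*

$$e^\star\le\mathsf e(\delta_{1-\rho})\le\mathsf e(\delta_1).$$

*The first inequality is strict exactly when $\nu$ is not a point mass. The second is strict exactly when $\rho>0$.*

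Optimal transfer therefore has no similarity threshold. It does have a threshold in the number of tasks.

**Proposition 2 (Regression Phase Transition).** *Let $\nu=(1-\kappa)\delta_0+\kappa\delta_{(1-\rho)/\kappa}$ with $0<\kappa<\alpha_s<1$. Let both channels be linear, with Gaussian noise of variance $\Delta$. Put*

$$e^\star_0=\lim_{\Delta\to0}e^\star,\qquad \tau_c=\frac{\kappa(1-\kappa)}{\alpha_s-\kappa}.$$

- *If $\tau<\tau_c$, then $e_0^\star>0$ for $\alpha_t<1$, and $e_0^\star=0$ for $\alpha_t>1$.*
- *If $\tau>\tau_c$, then $e_0^\star=(1-\rho)(1-\alpha_t/\kappa)_+$.*

## V. Technical Details

The letters $C$ and $c$ denote positive constants that do not depend on $p$. Limits of random variables are in probability unless stated otherwise.

### A. Technical Tools

We use the following published results.

**(T1)** [17], [26], [27]. Let $X$ have $T$ independent $\mathcal N(0,(I+\gamma\Sigma)/p)$ columns. Equation (4) has a unique solution in $\mathbb C^+$. It extends continuously to $\mathbb R\setminus\{0\}$, and to $0$ if $\tau<1$. The spectral law of $XX^\top/\tau$ converges to $F_\gamma$, whose continuous part has compact support in $(0,\infty)$. For bounded continuous $\psi$,

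$$\tfrac1p\operatorname{tr}\big[\Sigma\,\psi(XX^\top/\tau)\big]\to\int h_\gamma\psi\,dF_\gamma .\tag{6}$$

In particular, $0\le h_\gamma\le L$, and $\widehat\nu_\gamma$ has mean $1-\rho$.

**(T2)** [28]. Suppose a vector is observed in standard Gaussian noise at signal-to-noise ratio $t$, possibly with side information. If $\Gamma$ is its posterior covariance, the mutual information has derivative $\frac12\mathbb E\operatorname{tr}\Gamma$, and $\frac d{dt}\mathbb E\operatorname{tr}\Gamma=-\mathbb E\operatorname{tr}\Gamma^2$.

**(T3)** [29]. Let $U,V\in\mathbb R^p$ satisfy $\mathbb E\|U\|^2,\mathbb E\|V\|^2=O(1)$, and let $g\sim\mathcal N(0,I/p)$ be independent of them. The differential entropies of $U+g$ and $V+g$ differ by at most $Cp\,\mathcal W_2(U,V)$.

We also need some properties of the channel.

**Lemma 1 (Scalar Channel).** *We have $-1/e\le\partial_\omega g_e\le0$. For $e,e'$ in a compact subset of $(0,1]$,*

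$$|g_{e'}-g_e|\le C|e'-e|(1+|g_e|).$$

*The function $J$ is continuous, positive and strictly decreasing. The function $eJ(e)$ is strictly increasing and tends to $0$ as $e\to0$. Finally, $\mathsf I(e):=I(Z;Y|\omega_e)=\frac12\int_0^eJ$.*

*Proof.* Let $t=1/e$. Let $M$ and $V$ be the mean and variance of $Z-\omega$ given $Y=y$ and $\omega_e=\omega$. Then $g_e=tM$ and $\partial_\omega g_e=t(tV-1)$. The conditional law is $t$-strongly log-concave. The Brascamp–Lieb inequality therefore gives $0<V\le e$ and

$$|\partial_tM|=\tfrac12\big|\operatorname{Cov}(Z,(Z-\omega)^2)\big|\le e\sqrt{M^2+e}.$$

With Grönwall's inequality, this proves the first two claims.

The variable $\omega_e$ is a Gaussian observation of $Z$ at signal-to-noise ratio $t-1$, and $J=t-t^2\mathbb EV$. By (T2),

$$\frac{dJ}{dt}=\mathbb E(1-tV)^2\ge0,\qquad \frac{d(eJ)}{dt}=-\mathbb E[V(1-tV)]\le0,\qquad I(Y;\omega_e)=\frac12\int_e^1J .$$

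Letting $e\to0$ gives $\frac12\int_0^1J=I(Z;Y)<\infty$. This yields the formula for $\mathsf I$ and the limit of $eJ(e)$. If either derivative vanishes somewhere, then $J=0$ there. The two monotonicities then force $J\equiv0$, contradicting $I(Z;Y)>0$. ∎

Call $m:[0,\infty)\to(0,1]$ a *profile* if it is continuous, decreases strictly to $0$, and $\gamma m(\gamma)$ is nondecreasing. For $\alpha,s\ge0$, consider

$$\gamma=s+\alpha J(e),\qquad e=m(\gamma).\tag{7}$$

This is equivalent to $\gamma m(\gamma)=se+\alpha eJ(e)$ with $e=m(\gamma)$. The left side is nondecreasing in $\gamma$. The right side decreases strictly to $0$, unless $\alpha=s=0$. Hence there is a unique solution, whose second component we call $e(\alpha,s)$. It is continuous in $(\alpha,s,m)$ and monotone in $\alpha$ and $s$. Equation (2) is the case $s=0$ and

$$m(\gamma)=\int\phi_\gamma\,d\nu,\qquad \phi_\gamma(\sigma):=\frac\sigma{1+\gamma\sigma}.$$

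### B. Gaussian Approximation of the Target Teacher

Fix $\eta\in(0,1]$ and an independent $g\sim\mathcal N(0,I/p)$. Define

$$x=\xi_0-\bar\xi+\sqrt\eta\,g,\qquad S_T'=\mathbb E[\Sigma\mid D_T,x],\qquad \Theta_T=\tfrac1p\mathbb E\|S_T'-S_T\|_F^2 .$$

Given the environment and $D_T$, the vector $x$ is $\mathcal N(0,(\Sigma+\eta I)/p)$. Comparing entropies gives

$$I\big((\bar\xi,\Sigma);x\mid D_T\big)\le\tfrac p2\log(1+L/\eta).\tag{8}$$

The next lemma says that the target teacher is nearly Gaussian whenever seeing it would barely change the estimate of $\Sigma$.

**Lemma 2 (Stein Bound).** $\mathcal G_T\le C\big(\mathbb E\|b_T-\bar\xi\|^2+\eta+\Theta_T/\eta\big)$.

*Proof.* Condition on $D_T$. Let $x'\sim\mathcal N(0,(S_T+\eta I)/p)$ be independent of $(\Sigma,x)$, and put $x_t=\sqrt t\,x+\sqrt{1-t}\,x'$. Integrate by parts in $x'$, and in $x$ given $\Sigma$. For a test function $\psi$ this gives

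$$\frac d{dt}\mathbb E\psi(x_t)=\frac1{2p}\mathbb E\langle\Sigma-S_T,\nabla^2\psi(x_t)\rangle=\frac1{2p}\mathbb E\langle S_T'-S_T,\nabla^2\psi(x_t)\rangle .$$

The second equality follows by conditioning on $(x,x')$. One more integration by parts in $x'$ rewrites the right side as

$$\frac1{2\sqrt{1-t}}\,\mathbb E\big\langle(S_T'-S_T)(S_T+\eta I)^{-1}x',\ \nabla\psi(x_t)\big\rangle .$$

Thus the law of $x_t$ solves a continuity equation whose velocity has $L^2$ norm at most

$$\frac1{2\sqrt{1-t}}\Big(\frac{\mathbb E\|S_T'-S_T\|_F^2}{\eta p}\Big)^{1/2}.$$

The distance $\mathcal W_2$ between the endpoints is at most the time integral of this norm, as in [18]. After averaging over $D_T$, the squared distance between $x$ and $x'$ is therefore at most $\Theta_T/\eta$. Removing the noise of size $\sqrt\eta$ from both vectors and restoring the means gives the claim. ∎

The source teachers are seen only through labels. We now show that a few labeled tasks are nevertheless almost as useful as $x$ for estimating $\Sigma$. Let $\mathcal V_T=\frac1p\mathbb E\|\Sigma-S_T\|_F^2$.

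**Lemma 3 (Replacing a Teacher by Labeled Tasks).** *For $T\ge1$ and $1\le l\le p$,*

$$\mathbb E\|b_T-\bar\xi\|^2\le C\Big(\frac1T+\frac1p\Big),\qquad \Theta_T\le\mathcal V_T-\mathcal V_{T+2l}+\frac{C\log(2/\eta)}{\sqrt l}.$$

*Proof.* Let $\chi(y)\in\{\pm1\}$ be the sign of $\mathbb E[Z|Y=y]$ for the source channel. Then $c_\chi=\mathbb E[\chi(Y)Z]$ is positive, because $J_s(1)>0$. Decomposing the features along $\xi_j$ and its complement gives

$$\widetilde\xi_j:=\frac1{c_\chi n_s}\sum_i\chi(y_{j,i})a_{j,i}=\xi_j+\frac{g_j}{c_\chi\sqrt{n_s}}+r_j .\tag{9}$$

Here $g_j\sim\mathcal N(0,I)$ is independent of $\xi_j$, and $r_j$ is parallel to $\xi_j$. The length of $r_j$ is bounded by the sum of three terms: $|1-\|\xi_j\||$, the deviation of an average of $n_s$ sub-Gaussian variables, and the size of one coordinate of $g_j/(c_\chi\sqrt{n_s})$. Hence $\mathbb E\exp(cp\|r_j\|^2)\le2$ in every environment. The average $\widetilde b$ of $\widetilde\xi_1,\dots,\widetilde\xi_T$ satisfies the first bound, and so does the posterior mean $b_T$.

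For a pair of tasks, set

$$Q=\frac p2(\widetilde\xi_1-\widetilde\xi_2)(\widetilde\xi_1-\widetilde\xi_2)^\top-\frac p{c_\chi^2n_s}I .$$

We claim that in every environment, for $0\preceq H\preceq LI$ and $|\theta|\le c$,

$$\log\mathbb E\exp\big(\theta\langle Q-\Sigma,H\rangle\big)\le C(\theta^2p+1).\tag{10}$$

To see this, use (9) to write $(\widetilde\xi_1-\widetilde\xi_2)/\sqrt2=d+r$, with $d$ Gaussian. Without $r$, the exponent is a centered Gaussian quadratic form, whose log-moment generating function is at most $C\theta^2p$. For any small $c'>0$ and $|\theta|$ small enough, the remaining terms are at most $C\theta^2p\|d\|^2+c'p\|r\|^2$. Hölder's inequality gives (10).

Let $\bar Q$ be the average of $Q$ over $l$ fresh pairs of tasks. Put

$$\mathcal L(H)=\tfrac12\|H\|_F^2-\langle\Sigma,H\rangle,\qquad \widehat{\mathcal L}(H)=\tfrac12\|H\|_F^2-\langle\bar Q,H\rangle .$$

Let $\pi$ be the law of $S_T'$ given $D_T$. For $\theta>0$, let $\widehat\pi\propto\pi\exp(-\theta l\widehat{\mathcal L})$. The Donsker–Varadhan inequality and (10) give

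$$\mathbb E\int\mathcal L\,d\widehat\pi\le\mathbb E\Big[\int\widehat{\mathcal L}\,d\widehat\pi+\frac{\mathrm{KL}(\widehat\pi\|\pi)}{\theta l}\Big]+C\Big(\theta p+\frac1\theta\Big).$$

The measure $\widehat\pi$ minimizes the bracket. We may therefore replace it there by the law of $S_T'$ given $D_T$ and the environment. The mean divergence of that law from $\pi$ is bounded by (8). That law does not depend on the fresh tasks, so (10) and Jensen's inequality let us replace $\widehat{\mathcal L}$ by $\mathcal L$ at a further cost $C(\theta p+1/\theta)$.

A draw from $\widehat\pi$ is a randomized estimator of $\Sigma$ based on $D_{T+2l}$. Also $2\mathcal L(H)=\|H-\Sigma\|_F^2-\|\Sigma\|_F^2$. Taking $\theta=c/\sqrt l$ gives

$$\mathcal V_{T+2l}\le\tfrac1p\mathbb E\|\Sigma-S_T'\|_F^2+C\log(2/\eta)/\sqrt l .$$

The first term on the right equals $\mathcal V_T-\Theta_T$. ∎

*Proof of Theorem 1(a).* The sequence $\mathcal V_T$ is nonincreasing and lies in $[0,L^2]$. By Lemmas 2 and 3, the average of $\mathcal G_{T'}$ is at most

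$$C\Big(\frac{\log 2k}k+\eta+\frac l{\eta k}+\frac{\log(2/\eta)}{\eta\sqrt l}\Big).$$

Take $l=\lceil k^{2/3}\rceil$ and $\eta=k^{-1/6}$. ∎

### C. From Labels to Gaussian Observations

The next two lemmas apply both to the source tasks together and to the target alone. Let $\Xi$ be a $p\times N$ matrix with exchangeable columns $\xi_j$, where $1\le N=O(p)$ and $\|\xi_1\|\to1$ in $L^2$. Task $j$ has an $n\times p$ feature matrix $A_j$ and labels $y_j$, with $n/p\to\alpha>0$. Write $M\simeq M'$ if $\|M-M'\|_F^2/N\to0$.

Let $B(\gamma)$ be an independent $p\times N$ Brownian motion whose entries have variance $\gamma/p$. Put $R(\gamma)=\gamma\Xi+B(\gamma)$. Consider maps $\Phi_\gamma$ that commute with column permutations, with $\Phi_0\equiv b\mathbf 1^\top$. We call them *regular denoisers* with profile $m$ if the following hold.

**(R1)** Each $\Phi_\gamma$ is uniformly continuous for the norm $\|\cdot\|_F/\sqrt N$, uniformly in $p$.

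**(R2)** The first column $w(\gamma)$ of $\Phi_\gamma(R(\gamma))$ has uniformly integrable squared norm. With $B_1$ the first column of $B$,

$$\langle w(\gamma),\xi_1\rangle\to1-m(\gamma),\qquad \langle w(\gamma),w(\gamma')\rangle\to1-m(\gamma\wedge\gamma'),$$

$$\langle w(\gamma),B_1(\gamma')\rangle\to(\gamma\wedge\gamma')\,m(\gamma).$$

Suppose the learner also sees $R^0=R(s)$ for some $s\ge0$. Start from $w_j^0=b$, $u_j^{-1}=0$, $e_0=m(0)$ and $\gamma_0=s$. With $r_j^k,w_j^k$ denoting the columns of $R^k,W^k$, iterate

$$\begin{aligned}
\omega_j^k&=A_jw_j^k-e_ku_j^{k-1}, & u_j^k&=g_{e_k}(y_j,\omega_j^k),\\
r_j^{k+1}&=r_j^0+\tfrac1pA_j^\top u_j^k+\alpha J(e_k)w_j^k, & W^{k+1}&=\Phi_{\gamma_{k+1}}(R^{k+1}),\\
\gamma_{k+1}&=s+\alpha J(e_k), & e_{k+1}&=m(\gamma_{k+1}).
\end{aligned}\tag{11}$$

By Lemma 1, the sequences $\gamma_k$ and $e_k$ converge strictly monotonically to the solution of (7).

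**Lemma 4 (State Evolution).** *For regular denoisers and fixed $K$, the motion $B$ can be constructed so that $R^k\simeq R(\gamma_k)$ for all $k\le K$. It can be taken independent of $(\Xi,\mathcal O)$, for any variable $\mathcal O$ such that this pair is independent of the features and of the noise in the observations.*

*Moreover, the vectors $A_1\xi_1/\|\xi_1\|,\omega_1^0,\dots,\omega_1^K$ are within $o(\sqrt p)$ of vectors whose coordinates are independent copies of $(Z,\omega_{e_0},\dots,\omega_{e_K})$.*

The proof is in the Appendix.

**Lemma 5 (Optimality).** *Suppose in addition that, for every $\gamma$,*

$$\liminf\frac1{Np}I(\Xi;R(\gamma)\mid\mathcal O)\ge i(\gamma):=\frac12\int_0^\gamma m .$$

*Let $M_p(s)$ be the least value of $\frac1N\mathbb E\|\widehat\Xi-\Xi\|_F^2$ over estimators based on the data, $R(s)$ and $\mathcal O$. Then $M_p(s)\to e(\alpha,s)$ for all $s\ge0$.*

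*Proof.* Lemma 4 gives $\limsup M_p(s)\le e(\alpha,s)$. For the converse, define at the solution of (7)

$$\Psi(\alpha,s)=i(\gamma)-\tfrac12(\gamma-s)e+\alpha\mathsf I(e).$$

This expression is stationary in $(\gamma,e)$, and the solution is continuous and monotone in each parameter. Hence

$$\partial_\alpha\Psi=\mathsf I(e),\qquad \partial_s\Psi=e/2,\qquad \Psi(0,s)=i(s).$$

Reveal the data in rounds, one example per task in each round. After $\lfloor\alpha'p\rfloor$ rounds, run (11) with $s=0$. The information in the next round is at most the sum of the informations in its $N$ labels. The new example $(a,y)$ of task $j$ contributes at most $I(Z;Y)-I(y;a^\top w_j^k)$.

By Lemma 4 and (R2), the pair $(y,a^\top w_j^k)$ converges in total variation to $(Y,\omega_{e_k})$ for $k\ge1$. Mutual information is lower semicontinuous, so the contribution is at most $\mathsf I(e_k)+o(1)$. Let $k\to\infty$ and integrate over $\alpha'$, using the uniform bound $I(Z;Y)$. This gives

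$$\limsup\frac1{Np}I(\Xi;\text{data}\mid\mathcal O)\le\Psi(\alpha,0).$$

The data and $R(s_1)$ together carry at least the information in $R(s_1)$. By (T2),

$$\liminf\frac12\int_0^{s_1}M_p(s)\,ds\ge i(s_1)-\Psi(\alpha,0)\ge\frac12\int_0^{s_1}e(\alpha,s)\,ds-\alpha\mathsf I(m(s_1)).$$

The last step uses $\Psi(\alpha,s_1)\le i(s_1)+\alpha\mathsf I(m(s_1))$. The final term vanishes as $s_1\to\infty$.

Now apply the pointwise upper bound outside an interval $[s,s']$. We obtain $\liminf\int_s^{s'}M_p\ge\int_s^{s'}e(\alpha,\cdot)$. Since $M_p$ is nonincreasing, letting $s'\downarrow s$ finishes the proof. ∎

### D. Precise Analysis of the Target Task

Let $0\preceq S\preceq LI$ have limiting spectral law $\nu'$ with positive mean, and suppose $\|b\|^2\to1-\int\sigma\,d\nu'$. Say that $(b,S)$ is *calibrated* for a teacher $\xi$ if $\|\xi\|\to1$ in $L^2$ and, for every continuous $\psi$,

$$(\xi-b)^\top\psi(S)(\xi-b)\to\int\sigma\psi(\sigma)\,d\nu',\qquad b^\top\psi(S)(\xi-b)\to0 .$$

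**Lemma 6 (Target Task).** *Let $e=\mathsf e(\nu')$.*

*(a) If $(b,S)$ is calibrated, then (1) with loss $\ell_{e+o(1),\delta}$ has risk at most $e+C\sqrt\delta+o(1)$. The constant depends only on $L$ and an upper bound for $\alpha_tJ_t(e)$.*

*(b) If $\mathcal W_2(\operatorname{Law}(\xi),\mathcal N(b,S/p))\to0$, then $(b,S)$ is calibrated and the Bayes risk tends to $e$. For sign labels, the Bayes classification error tends to $\frac1\pi\arccos\sqrt{1-e}$.*

*Proof.* (a) Take $N=1$ and

$$\Phi_\gamma(r)=b+S(I+\gamma S)^{-1}(r-\gamma b).\tag{12}$$

Calibration gives (R2) with $m(\gamma)=\int\phi_\gamma\,d\nu'$, and (R1) is clear. Run (11) with $s=0$. Then

$$w^{k+1}-b=S\big[\tfrac1pA^\top u^k+\gamma_{k+1}(w^k-w^{k+1})\big].$$

Write $o_k(1)$ for a term that vanishes as $p\to\infty$ and then $k\to\infty$. Lemma 4 and identity (16) of the Appendix give

$$\|w^{k+1}-w^k\|^2\to e_k-e_{k+1},\qquad \|u^k-u^{k-1}\|^2/p\to\gamma_{k+1}-\gamma_k .$$

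Both quantities are thus $o_k(1)$. Let $e'=e+o(1)$ be the parameter of the loss, and put

$$u=g_{e'}(y,\omega^k),\qquad w=b+\tfrac1pSA^\top u,\qquad z=\omega^k+(e'-\delta)u .$$

By (3), $u=-\ell'(y;z)$. By Lemma 1, both $\|w-w^k\|$ and $\|Aw-z-\delta u\|/\sqrt p$ are $o_k(1)$.

The minimizer of (1) satisfies $\widehat w=b+\frac1pSA^\top\widehat u$, where $\widehat u=-\ell'(y;A\widehat w)$. Since $0\le\ell''\le1/\delta$ and $S\preceq LI$,

$$\delta\|u-\widehat u\|^2\le\langle u-\widehat u,A\widehat w-z\rangle\le\|u-\widehat u\|\,\|Aw-z\|-\frac pL\|w-\widehat w\|^2 .$$

Therefore

$$\|w-\widehat w\|^2\le\frac{L\|Aw-z\|^2}{4\delta p}=\frac{L\delta}4\,\alpha_tJ_t(e)+o_k(1).$$

As $\|w^k-\xi\|^2\to e_k$, this proves (a).

(b) Calibration follows by coupling $\xi$ with the Gaussian vector. By (T3),

$$\tfrac1pI(\xi;R(\gamma))\to\tfrac12\int\log(1+\gamma\sigma)\,d\nu'=i(\gamma).$$

Lemma 5 now gives the Bayes risk.

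Let $\widehat\xi$ and $\Gamma$ be the posterior mean and covariance. Reading the top principal component of the posterior from $R(s)$ shows that

$$M_p(s)\le M_p(0)-\mathbb E\|\Gamma\|_{\rm op}+\frac1{sp}.$$

Letting $p\to\infty$ and then $s\to0$ gives $\mathbb E\|\Gamma\|_{\rm op}\to0$. Since $w^k$ is nearly optimal, $\|\widehat\xi-w^k\|=o_k(1)$. Hence $\|\widehat\xi\|^2\to1-e$. Also, two posterior samples centered at $\widehat\xi$ have squared norms tending to $e$ and inner product tending to $0$.

For a new feature vector $a$, consider the posterior characteristic function of $a^\top(\xi-\widehat\xi)$ at $t$. Over $a$, its mean tends to $\exp(-et^2/2)$ and its variance tends to $0$. So the posterior law of $a^\top\xi$ is asymptotically $\mathcal N(a^\top\widehat\xi,e)$, which gives the stated classification error. ∎

*Proof of Theorem 1(b).* The laws on $[0,L]$ with mean $1-\rho$ form a compact set, on which $\mathsf e$ is continuous and positive. So one $\delta$ makes $C\sqrt\delta<\varepsilon/4$ for all of them.

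We always have $\mathbb E[\|\xi_0\|^2|D_{T'}]=1$ and $\frac1p\operatorname{tr}S_{T'}=1-\rho$. A vanishing $\mathcal W_2$ distance therefore forces $\|b_{T'}\|^2\to\rho$. Lemma 6 and a subsequence argument now give $p_0$ and $c>0$ with the following property. If $p\ge p_0$ and the law of $\xi_0$ given $D_{T'}$ is within $c$ of $\mathcal N(b_{T'},S_{T'}/p)$, then (1) is within $\varepsilon/2$ of the conditional Bayes risk.

Take $k$ large and $p_0\ge k$. By part (a), for some $T'\in(T,T+k]$ this event fails with probability at most $\varepsilon/8$. The conditional risk never exceeds $4$, and $\mathcal R_{T'}\le\mathcal R_T$. ∎

### E. Precise Analysis of the Source Tasks

*1) Denoising the Teacher Matrix.* Let $\Xi=[\xi_1,\dots,\xi_T]$ and $\Xi^\circ=\Xi-\bar\xi\mathbf 1^\top$. Put

$$X=\gamma^{-1/2}\big(R(\gamma)-\gamma\bar\xi\mathbf 1^\top\big)=\sqrt\gamma\,\Xi^\circ+G,$$

where $G$ has independent $\mathcal N(0,1/p)$ entries.

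Let $\mu=\mu_\gamma$ be the limiting symmetrized density of the $q=\min(p,T)$ singular values $x_i$ of $X$. Let $\mathsf H(x)=\mathrm{p.v.}\int\frac{\mu(y)}{x-y}dy$. Set $c_1=|1-\tau|$ and $c_2=\min(1,\tau)$. On the support of $\mu$, define

$$\zeta(x)=\frac{c_1}x+2c_2\mathsf H(x),\qquad f_\gamma(x)=x-\zeta(x).$$

These functions are continuous by (T1). Extend $f_\gamma$ to an odd continuous function that is constant for large $x$, and let it act on singular values.

**Lemma 7 (Source Denoising).** *With $m_s(0)=1-\rho$, the function $m_s$ is a profile, and $\widehat\nu_\gamma$ is weakly continuous in $(\gamma,\nu)$. The maps*

$$\Phi_\gamma(R)=\bar\xi\mathbf 1^\top+\gamma^{-1/2}f_\gamma\big(\gamma^{-1/2}(R-\gamma\bar\xi\mathbf 1^\top)\big)$$

*are regular denoisers with profile $m_s$. In the rotated model, $\frac1{Tp}I(\Xi;R(\gamma))\to\frac12\int_0^\gamma m_s$.*

*Proof. Step 1: the posterior mean.* Work in the rotated model. The map $X\mapsto\mathbb E[\sqrt\gamma\,\Xi^\circ|X]$ is the gradient of a convex function that is invariant under left and right orthogonal transformations. It therefore keeps the singular vectors of $X$, and its singular values $t_i\ge0$ are ordered like the $x_i$. It also equals $\mathbb E[I-(I+\gamma\Sigma)^{-1}|X]\,X$, so $t_i\le x_i$.

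For an odd polynomial $\psi$, the divergence of $X\mapsto\psi(X)$ is [30]

$$\sum_i\Big[\psi'(x_i)+|p-T|\frac{\psi(x_i)}{x_i}\Big]+\sum_{i<j}\Big[\frac{\psi(x_i)-\psi(x_j)}{x_i-x_j}+\frac{\psi(x_i)+\psi(x_j)}{x_i+x_j}\Big].$$

Gaussian integration by parts and the Gaussian Poincaré inequality give $\frac1q\langle G,\psi(X)\rangle\to\int\zeta\psi\,d\mu$ in $L^2$. Conditioning on $X$ yields

$$\frac1q\sum_it_i\psi(x_i)\to\int f_\gamma\psi\,d\mu .\tag{13}$$

Apply Helly's selection theorem to the monotone functions $x_i\mapsto t_i$. Since $\mu$ has no atoms, (13) identifies every limit as $f_\gamma$. So $f_\gamma$ is nondecreasing on the support, and $\frac1q\mathbb E\sum_i(t_i-f_\gamma(x_i))^2\to0$. Thus $\Phi_\gamma$ is asymptotically the posterior mean.

*Step 2: the error.* By Step 1, the limiting Bayes error $m(\gamma)$ per column satisfies $1-\gamma m(\gamma)=\frac{c_2}\tau\int\zeta^2d\mu$. We use the classical identity $\int\mathsf H^2d\mu=\frac{\pi^2}3\int\mu^3dx$. Symmetrization also gives $\int x^{-1}\mathsf H\,d\mu=-\frac12(\int x^{-1}d\mu)^2=0$. Hence

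$$1-\gamma m(\gamma)=\frac{c_2}\tau\Big[c_1^2\int x^{-2}d\mu+\frac{4\pi^2c_2^2}3\int\mu^3dx\Big].\tag{14}$$

The function $v_\gamma$ is the limiting Stieltjes transform of $X^\top X/\tau$. So, for $x>0$,

$$-x\,v_\gamma(x^2/\tau)=\frac{(\tau-1)_+}x+c_2\big(\mathsf H(x)-\mathrm i\pi\mu(x)\big),$$

and $v_\gamma(0)=\tau\int x^{-2}d\mu$ when $\tau<1$. The same two identities then show that $\int(1+\gamma h_\gamma)^{-1}dF_\gamma$ equals the right side of (14). Thus $m=m_s$.

Now (T2) gives the limit of the mutual information. With the Cauchy–Schwarz inequality, it also shows that $1/m_s(\gamma)-\gamma$ is nondecreasing. So $m_s$ decreases strictly to $0$.

*Step 3: monotonicity.* Differentiate the expected moments of $\sqrt\gamma\,\Xi^\circ+G$ in $\gamma$ and use (13). This shows that $\mu_\gamma$ solves the continuity equation with velocity $f_\gamma/(2\gamma)$. The velocity is odd and nondecreasing, so $\int x^{-2}d\mu_\gamma$ is nonincreasing.

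If $\varphi_t$ is the Gaussian density of variance $t$, then $\int(\mu_\gamma*\varphi_t)^3dx$ is a constant multiple of

$$\iiint\exp\Big(-\frac{(x-y)^2+(y-z)^2+(z-x)^2}{6t}\Big)\,d\mu_\gamma^{\otimes3}.$$

This is nonincreasing in $\gamma$, because $(x-y)(f_\gamma(x)-f_\gamma(y))\ge0$. Letting $t\to0$, the same holds for $\int\mu_\gamma^3dx$. By (14), $\gamma m_s(\gamma)$ is nondecreasing.

*Step 4: continuity.* For real $\lambda>0$, any root of (4) in $\mathbb C^+$ equals $v_\gamma(\lambda)$. This follows from the open mapping theorem and uniqueness for $z\in\mathbb C^+$. Such roots persist under perturbation, by Hurwitz's theorem. So $v_\gamma(\lambda)$ is continuous in $(\gamma,\nu,\lambda)$ wherever the density is positive. The formula in Step 2 shows that $v_\gamma(0)$ is continuous when $\tau<1$. Scheffé's lemma gives continuity of $\widehat\nu_\gamma$, and hence of $m_s$.

*Step 5: regularity.* The function $f_\gamma$ is a uniform limit of odd Lipschitz functions, and these act as Lipschitz maps in Frobenius norm. This gives (R1).

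Let $M,M'$ be any two of the matrices $\Xi^\circ$, $B(\gamma)$ and $f_\gamma(X)$, at any values of $\gamma$. They have bounded operator norms with high probability and are jointly invariant under right rotations. Hence $(M^\top M')_{11}-\frac1T\operatorname{tr}M^\top M'\to0$ and $(\bar\xi^\top M)_1\to0$.

The normalized traces concentrate, and their laws do not depend on the orientation of $\Sigma$. By Step 1, their limits can be computed with the exact posterior mean $\widehat\Xi_\gamma$. The first two limits in (R2) then follow from the tower property. For the third, note that

$$\mathbb E\langle\widehat\Xi_\gamma,B(\gamma)\rangle=\mathbb E\langle\Xi,R(\gamma)\rangle-\gamma\,\mathbb E\langle\widehat\Xi_\gamma,\Xi\rangle=\gamma\,\mathbb E\|\Xi-\widehat\Xi_\gamma\|_F^2,$$

and regress $B(\gamma')$ on $B(\gamma)$. ∎

Uniqueness in (5) now follows from the discussion of (7).

*2) Proof of Theorem 2(a).* Run (11) on the source tasks for $K$ steps, with $s=0$ and the denoisers of Lemma 7. Use the average $\widetilde b$ of the vectors (9) in place of $\bar\xi$. Since $\|\widetilde b-\bar\xi\|\to0$, this changes the iterates negligibly. Output

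$$b=\widetilde b,\qquad \widehat S_K=h_{\gamma_K}\big(X_KX_K^\top/\tau\big),\qquad\text{where } X_K=\gamma_K^{-1/2}(R^K-\gamma_Kb\mathbf 1^\top).$$

Here $h_{\gamma_K}$ is extended to a continuous, eventually constant function with values in $[0,L]$.

By Lemma 4 and (6), the spectral law of $\widehat S_K$ tends to $\widehat\nu_{\gamma_K}$, and for every continuous $\psi$,

$$\tfrac1p\operatorname{tr}\big[(\Sigma-\widehat S_K)\,\psi(\widehat S_K)\big]\to0.\tag{15}$$

Given the environment, $\xi_0$ is Gaussian and independent of $D_T$. So (15) implies that $(b,\widehat S_K)$ is calibrated. Apply Lemma 6(a) conditionally on $D_T$, along almost surely convergent subsequences. The risk is at most $\mathsf e(\widehat\nu_{\gamma_K})+C\sqrt\delta+o(1)$. Take $K$ large and $\delta$ small. ∎

*3) Proof of Theorem 2(b) and (c).* The key step is to show that $\widehat S_K$ approximates $S_T'$, the posterior mean of $\Sigma$ after $x$ is revealed. The idea is that a better estimate of $\Sigma$ would let us learn one more source teacher with an error below its Bayes risk.

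Add a source task $T+1$, and apply Lemma 5 to all $T+1$ source tasks with $\mathcal O=x$. Its hypothesis holds by Lemma 7, because $x$ carries only $O(p)$ nats by (8). By exchangeability, every estimator of $\xi_{T+1}$ from $(D_{T+1},x)$ has risk at least $m_s(\gamma_s)-o(1)$.

We now construct one such estimator. Run (11) on task $T+1$ alone, using (12) with the calibrated pair $(\bar\xi,\widehat S_K)$. By (5), the number $\gamma_s$ also solves (7), with $\alpha=\alpha_s$ and $s=0$, for the profile $\gamma\mapsto\int\phi_\gamma\,d\widehat\nu_{\gamma_s}$. So for large $K$ and enough steps, the run produces

$$r\simeq\gamma\xi_{T+1}+B(\gamma),$$

with $\gamma$ as close to $\gamma_s$ as we wish. The noise $B$ is independent of $(\xi_{T+1},D_T,x)$.

Given $(D_T,x)$, the teacher $\xi_{T+1}$ has mean $\bar\xi$ and covariance $S_T'/p$. Applying (12) to $r$ with the matrix $S_T'$ therefore gives risk at most $\frac1p\mathbb E\operatorname{tr}\phi_\gamma(S_T')+o(1)$. Write $\phi=\phi_{\gamma_s}$. Comparing with the lower bound and letting $\gamma\to\gamma_s$, we find

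$$\liminf\tfrac1p\mathbb E\operatorname{tr}\phi(S_T')\ge m_s(\gamma_s)=\int\phi\,d\widehat\nu_{\gamma_s}.$$

The function $\phi$ is strongly concave on $[0,L]$. Klein's trace inequality gives

$$c\|S_T'-\widehat S_K\|_F^2\le\operatorname{tr}\phi(\widehat S_K)-\operatorname{tr}\phi(S_T')+\operatorname{tr}\big[\phi'(\widehat S_K)(S_T'-\widehat S_K)\big].$$

In expectation, $S_T'$ may be replaced by $\Sigma$ in the last term, which is then $o(p)$ by (15). Hence

$$\lim_{K\to\infty}\limsup_{p\to\infty}\ \tfrac1p\mathbb E\|S_T'-\widehat S_K\|_F^2=0 .$$

Since $\widehat S_K$ depends only on $D_T$, the quantity under the limits equals $\Theta_T+\frac1p\mathbb E\|S_T-\widehat S_K\|_F^2$. So the spectral law of $S_T$ tends to $\widehat\nu_{\gamma_s}$, and $\Theta_T\to0$ for every $\eta$. Lemma 2 gives $\mathcal G_T\to0$, which proves (c).

Lemma 6(b), applied conditionally on $D_T$, gives (b) and the lower bound in Corollary 1. The upper bound in Corollary 1 holds because $\widehat w$ is within $O(\sqrt\delta)+o_k(1)$ of $w^k$, whose angle to $\xi_0$ tends to $\arccos\sqrt{1-e_k}$. ∎

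**Remark 2.** By (9), the rescaled sample covariance of the $\widetilde\xi_j$ has limiting spectral law $F_\gamma$ with $\gamma=\alpha_sc_\chi^2$. By (4), the map $\nu\mapsto F_\gamma$ is continuous and injective on the compact set of laws on $[0,L]$. A minimum-distance fit over a slowly refined net therefore estimates $\nu$ consistently. By Lemma 1 and Step 4, using this estimate changes the iterates negligibly.

### F. Phase Transitions

*Proof of Proposition 1.* Monotone iteration of (2) shows that a smaller profile has a smaller solution, and a strictly smaller profile has a strictly smaller one. For $\gamma>0$, the function $\phi_\gamma$ is strictly increasing and strictly concave, and $\widehat\nu_{\gamma_s}$ has mean $1-\rho$. So it remains to decide when $\widehat\nu_\gamma$ is a point mass.

It is one if $\nu$ is, by (6). Conversely, (6) with $\psi(\lambda)=\lambda$, truncated beyond the spectrum, gives

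$$\operatorname{Cov}_{F_\gamma}(h_\gamma(\lambda),\lambda)=\gamma\operatorname{Var}(\nu).$$

Thus $h_\gamma$ is not constant when $\nu$ is not a point mass. ∎

*Proof of Proposition 2.* Here $J(e)=1/(e+\Delta)$. Equations (5) and (2) become

$$\gamma_sm_s(\gamma_s)=\frac{\alpha_sm_s(\gamma_s)}{m_s(\gamma_s)+\Delta},\qquad \int\frac{\gamma_t\sigma}{1+\gamma_t\sigma}\,d\widehat\nu_{\gamma_s}=\frac{\alpha_te^\star}{e^\star+\Delta},$$

where $\gamma_t=\alpha_t/(e^\star+\Delta)$. First assume $\tau>\kappa$. We begin with the behavior of $\widehat\nu_\gamma$ as $\gamma\to\infty$.

For bounded $z$, equation (4) tends to

$$z=-\frac{1-\kappa/\tau}v+\frac{1-\kappa}{\tau(1+v)} .$$

The non-real roots of this quadratic satisfy $z|v|^2=1-\kappa/\tau$. If $\tau<1$, its root at $z=0$ satisfies $(1-\tau)v/\tau=1-\kappa/\tau$. The corresponding Marchenko–Pastur bulk and the atom have total mass $1-\kappa$. On them, $(1+\gamma h_\gamma)^{-1}\to1-\kappa/\tau$.

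Next put $\Lambda=1+\gamma(1-\rho)/\kappa$, $z=\Lambda z'$ and $v=v'/\Lambda$. Equation (4) tends to

$$z'=-\frac1{v'}+\frac\kappa{\tau(1+v')},$$

whose non-real roots satisfy $z'|v'|^2=1$. This bulk has mass $\kappa$, and on it $h_\gamma\to(1-\rho)/\kappa$.

The two masses sum to one. The argument of Step 4 therefore gives

$$\widehat\nu_\gamma\to\nu,\qquad \gamma m_s(\gamma)\uparrow1-(1-\kappa)(1-\kappa/\tau).$$

The last limit is below $\alpha_s$ when $\tau>\tau_c$, and above it when $\tau<\tau_c$.

Now let $\Delta\to0$. If $\tau>\tau_c$, the source equation forces $\gamma_s\to\infty$, so $\widehat\nu_{\gamma_s}\to\nu_0:=\nu$. If $\tau<\tau_c$, then $\gamma_s$ increases to a finite $\gamma_0$, so $\widehat\nu_{\gamma_s}\to\nu_0:=\widehat\nu_{\gamma_0}$.

In the second case $\nu_0$ has no atom at zero. Indeed, write $\varsigma=1+\gamma\sigma$, and take imaginary parts of (4) and of (4) multiplied by $v$. In the bulk, this shows that $h_\gamma(\lambda)$ is the $\nu$-average of $\sigma$ with the positive weight $\varsigma/|1+\varsigma v|^2$. At the atom, (4) gives the same statement with weight $1/(1+\varsigma v)$.

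Finally, consider the target equation. If $e^\star\to0$ along a subsequence, then $\gamma_t\to\infty$, which requires $\alpha_t\ge\nu_0(0,\infty)$. If $e^\star$ has a positive limit, then $\gamma_t$ has a finite limit with $\int\gamma_t\phi_{\gamma_t}d\nu_0=\alpha_t$, which requires $\alpha_t<\nu_0(0,\infty)$. For $\nu_0=\nu$, that equation gives $e^\star_0=(1-\rho)(1-\alpha_t/\kappa)$.

This proves the proposition for $\tau>\kappa$. For $\tau\le\kappa$, positivity when $\alpha_t<1$ follows because $\kappa<\tau_c$ and the Bayes risk is nonincreasing in $T$. When $\alpha_t>1$, the target equation gives $e^\star\le\Delta/(\alpha_t-1)$. ∎

## VI. Conclusion

For perceptrons drawn from an unknown Gaussian environment, a center and a weighting matrix carry essentially all that the source tasks say about a new task. With proportionally many tasks and a covariance of unknown orientation, both can be computed efficiently, and the resulting risk is the exact minimax limit.

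Several questions remain open. For structured priors, Theorem 1 does not say how to compute $S_T$ efficiently. Our assumptions also exclude non-Gaussian teacher laws and channels that are not log-concave, and noiseless regression is reached only as a limit.

## VII. Appendix: Proof of Lemma 4

We construct $B$ step by step, together with independent standard Brownian motions $\beta_j$ in $\mathbb R^n$ such that $\beta_j(1)=z_j:=A_j\xi_j/\|\xi_j\|$. The induction hypothesis is

$$R^k\simeq R(\gamma_k),\qquad \frac1{Np}\sum_j\|\omega_j^k-\beta_j(1-e_k)\|^2\to0 .$$

By (R1) and Lemma 1, the iterates $W^k$ and $u_j^k$ are then also close to their Brownian counterparts.

### A. Preliminaries

It suffices to prove each step for the first column. Indeed, $\max_j\|A_j\|_{\rm op}\le C\sqrt p$ with probability tending to one. On this event, each new column error is bounded by a constant times the norms of earlier columns and of Brownian columns. By induction, the squares of these norms are uniformly integrable over $j$. Exchangeability then makes convergence of one column equivalent to convergence on average. We drop the index $j$, and write $\approx$ for an error $o(1)$ in $\mathbb R^p$ or $o(\sqrt p)$ in $\mathbb R^n$.

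Condition on $\Xi$, $\mathcal O$, $R^0$, the label noise, and all products computed so far in all tasks, starting with $A\xi$. Let $V$ be the span of the vectors to which $A$ has been applied, and $U$ the corresponding span for $A^\top$. As in [22], the matrices $P_U^\perp AP_V^\perp$ remain projected standard Gaussian matrices, independent across tasks. The spaces $U$ and $V$ have bounded dimension. So each fresh projected Gaussian vector below can be completed, with negligible error, to a standard one that is independent of the past and across tasks.

Put $J_k=J(e_k)$, $J_{-1}=0$ and $U_k=g_{e_k}(Y,\omega_{e_k})$. Given $(Z,Y)$, the process $(Z-\omega_e)/e$ is a martingale as $e$ decreases. The variable $U_k$ is its conditional mean at $e=e_k$, given $Y$ and the path of $\beta$ up to time $1-e_k$. Consequently

$$\mathbb E\,U_kU_l=J_{k\wedge l},\qquad \mathbb E\,U_k\beta(t)=(t-1+e_k)_+\,J_k .\tag{16}$$

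By (R2), the vectors $w^0,\dots,w^k,\xi$ have the limiting Gram matrix of a Brownian motion at times $1-e_0<\dots<1-e_k<1$. If $e_0=1$, we may set $b=0$ and omit $w^0$. Both limiting Gram matrices are then nonsingular. So approximate inner products determine the projections onto $U$ and $V$.

### B. The Induction

Initially, $\omega^0=Ab\approx(1-e_0)z+\sqrt{e_0(1-e_0)}\,g$ with $g$ a fresh standard Gaussian vector. We take the right side as $\beta(1-e_0)$.

*Step for $r^{k+1}$.* Here $V=\operatorname{span}(\xi,w^0,\dots,w^k)$ and $U=\operatorname{span}(u^0,\dots,u^{k-1})$. Let $d=u^k-u^{k-1}$. By (16), $P_Ud\approx0$ and $\|d\|^2/p\to\gamma_{k+1}-\gamma_k$.

We have $Aw^l=\omega^l+e_lu^{l-1}$ and $A\xi\approx z$. So (16) and the law of large numbers give the inner products of $\frac1pA^\top d$ with the vectors spanning $V$. Comparing them with (R2) shows that

$$\tfrac1pP_VA^\top d\approx\alpha J_k(\xi-w^k)-\alpha J_{k-1}(\xi-w^{k-1}).$$

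The component of $A^\top d$ orthogonal to $V$ is fresh Gaussian noise. Substituting in (11) gives

$$r^{k+1}-r^k\approx(\gamma_{k+1}-\gamma_k)\xi+\sqrt{(\gamma_{k+1}-\gamma_k)/p}\;g .$$

We take the last term as the increment of $B$.

*Step for $\omega^{k+1}$.* Now $U$ also contains $u^k$. Put $t=1-e_{k+1}/e_k$ and $d'=w^{k+1}-(1-t)w^k-t\xi$. By (R2), $P_Vd'\approx0$ and $\|d'\|^2\to te_{k+1}$. For $l\le k$, the previous steps give

$$\tfrac1pA^\top u^l\approx\alpha J_l(\xi-w^l)+B(\gamma_{l+1})-B(s).$$

Another use of (R2) yields

$$\tfrac1p\langle u^l,Ad'\rangle\to e_{k+1}\big(\gamma_{l+1}-\gamma_{(l+1)\wedge k}\big).$$

By (16), this means $P_UAd'\approx e_{k+1}(u^k-u^{k-1})$. The rest of $Ad'$ is fresh Gaussian noise.

Substitute $Aw^{k+1}=(1-t)Aw^k+tA\xi+Ad'$ in (11). Since $(1-t)e_k=e_{k+1}$, the terms in $u^k$ and $u^{k-1}$ cancel, leaving

$$\omega^{k+1}\approx(1-t)\omega^k+tz+\sqrt{te_{k+1}}\;g .$$

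This is the Brownian bridge rule for $\beta(1-e_{k+1})$ given $\beta(1-e_k)$ and $\beta(1)$, so the induction is complete. ∎
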